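\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pivot}{\operatorname{Pivot}}
\newcommand{\cut}[1]{\|#1\|_{\square}}

\title{One-Message Federated Learning of Latent Patient Representations
at the Pooled Rate with Near-Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topic models turn electronic health records (EHRs) into interpretable patient
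profiles, but the records needed to fit them are usually divided among
institutions that cannot merge them. The existing guarantee for Federated
Topic-SCORE contains a bias term that does not decrease with the number of sites,
and it requires every site to be large and to contain every topic. We give a
polynomial-time estimator in which each site sends a single message of $O(p)$
integers, where $p$ is the vocabulary size and the number of topics is fixed.
With $M$ sites, $n$ patients per site and $N$ counts per patient, its row-wise and
$\ell_1$ errors are $O(\sqrt{p\log p/(NnM)})$, the rate known for pooled data.
The result holds for any number of sites, any site sizes and any record lengths
of at least two, and no site needs to identify the topics by itself. If some
anchor concept of each topic has frequency at least of order $(\log p)/p$, the
logarithm disappears and the rate is exactly minimax. We also determine, up to
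logarithmic factors, the minimax error under a budget of $b$ bits per site. Once
the total budget exceeds $p$ by logarithmic factors, it equals the pooled rate
multiplied by $\sqrt{\max\{1,\min(p,Nn)/b\}}$. One message per site attains this
error, and interaction cannot improve it by more than logarithmic factors.
\end{abstract}

\section{Introduction}

An electronic health record (EHR) can be reduced to counts of clinical concepts,
such as diagnoses or medications. A topic model~\cite{hofmann} explains these
counts through $K$ distributions over the $p$ concepts, which form the columns
of a topic-loading matrix $A$. Each patient is then described by a vector of
weights on these topics. When all records are held in one place and every topic
has an anchor concept, the $\ell_1$ error for estimating $A$ is, up to logarithms,
the square root of $p$ divided by the total count~\cite{kewang,bing,keshort}.

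Hospitals can seldom place their records in one database, and each round of
exchange between them is costly to organize. For this setting, Yan et
al.~\cite{yan} introduced Federated Topic-SCORE, which averages local singular
projectors after a preliminary exchange of marginal frequencies. For $M$ sites,
each with $n$ records of length $N$, their main theorem bounds the error, with
probability $1-\delta$, by a constant times
\begin{equation}\label{eq:old}
\beta_n\sqrt{\frac{p\ell_M}{NnM}}
+\beta_n^2\frac{p\ell_M}{Nn}
+\frac{\sqrt p\,\ell_M}{M}
+\frac{\sqrt p}{N}
+\text{further terms},
\end{equation}
where $\ell_M=\log(2pM/\delta)$ and $\beta_n\ge\max\{1,p/N\}$. The theorem needs
$Nn\gtrsim\beta_n^2p^2$, $N\gtrsim\sqrt p$ and $M\gtrsim\sqrt p\,\ell_M$, together
with a well-conditioned membership matrix at every site. Their lower bound is
$\sqrt{p/(NnM)}$. The two never match as $p$ grows, because the geometric mean of
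the second and third terms of~\eqref{eq:old} is $p^{1/4}\ell_M^{1/2}$ times the
first.

We propose a different estimator, Federated Pivot-SCORE, which attains the pooled
rate without any of these four conditions. A site uses part of its data to choose
$K$ sign vectors, and it reports the products of those vectors with co-occurrence
matrices built from the remaining data. However inaccurate the sign vectors are,
these products have conditional mean in the column space of $A$. Local estimation
error therefore affects the conditioning of the aggregate but creates no bias.
The same summaries can be compressed to any smaller budget at a nearly optimal
cost in accuracy.

Three lines of earlier work are closely related. First, for pooled data with
short records, Ke and Wang~\cite{keshort} obtain the rate
$\sqrt{p\log n_{\rm tot}/(Nn_{\rm tot})}$ from $n_{\rm tot}$ records of comparable
length $N\ge\log^3n_{\rm tot}$, and Tran et al.~\cite{tran} handle rare concepts
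by thresholding. Our last step uses the anchor simplex of~\cite{arora,kewang}.
Projecting fresh pair counts onto directions learned from an earlier batch is an
idea used by Huang et al.~\cite{huang} for centralized data. Second, the bias of
projector averaging is well understood in distributed principal component
analysis~\cite{fan}. Remedies include additional rounds~\cite{garber,fewround}
and corrections for spiked covariance models~\cite{debiased}. These do not cover
multinomial counts at sites of deficient rank. Third, for a single discrete
distribution, Acharya et al.~\cite{acharya} determined how accuracy depends on the
budget when each user has several samples. We show that a topic model obeys the
same law up to logarithms, although each site has its own unknown mixture. The
new part of that result is the protocol. The converse adapts the
Fisher-information method of Barnes et al.~\cite{barnes}.

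The paper makes three contributions.
\begin{itemize}
\item We attain the pooled rate with one message per site
(Theorem~\ref{thm:A}). Wherever the theorem of~\cite{yan} applies, our bound is
smaller than~\eqref{eq:old} by a factor of order at least $p^{1/4}\ell_M^{1/2}$.
\item We need only pooled regularity. Sites may be arbitrarily small, may contain
a single topic, and may hold records of any lengths of at least two.
\item We give a one-message protocol for smaller budgets
(Theorem~\ref{thm:budget}) and show that it is optimal up to logarithms among all
interactive protocols (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem setup and method}

\subsection{Federated topic model}

Fix $K\ge2$, and let $A\in\R^{p\times K}$ have probability vectors as columns.
Patient $i\le n_m$ at site $m\le M$ has a fixed probability vector
$w_i^{(m)}\in\R^K$ and a record length $N_i^{(m)}\ge2$. The count vectors are
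independent with laws $\mathrm{Multinomial}(N_i^{(m)},Aw_i^{(m)})$. We call the
design \emph{balanced} if $n_m=n$ and $N_i^{(m)}=N$ throughout.

Listing the occurrences in a record in uniformly random order produces
$N_i^{(m)}$ independent draws from $Aw_i^{(m)}$. We cut this list into
$\lfloor N_i^{(m)}/2\rfloor$ disjoint pairs. Site $m$ thus holds independent pairs
$(X_s,X_s')$, $s\in I_m$, whose two entries are independent draws from $Aw_s$.
Here $w_s$ is the weight vector of the patient who supplied pair $s$. Put
\[
T_m=|I_m|,\quad T=\sum_mT_m,\quad \alpha_m=\frac{T_m}{T},\quad
\Sigma_m=\frac1{T_m}\sum_{s\in I_m}w_sw_s^\top,\quad
\Sigma=\sum_m\alpha_m\Sigma_m .
\]
The number $T$ lies between one third and one half of the total count. The mean
weight vector is $\bar w=\Sigma\one$, and the pooled marginal is $m_0=A\bar w$.
Let $a_j^\top$ be row $j$ of $A$, and write $h_j=\|a_j\|_1$,
$h_{\min}=\min_jh_j$, $H=\diag(h_1,\dots,h_p)$ and $\Sigma_A=A^\top H^{-1}A$.
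We assume that no row of $A$ is zero.

\begin{assumption}[Regularity: anchor concepts and a rich pooled mixture]
\label{ass:reg}
Every topic $k$ has an anchor concept, that is, a row of $A$ that is a positive
multiple of $e_k^\top$. Moreover, $\lambda_{\min}(\Sigma_A)\ge c$ and
$\lambda_{\min}(\Sigma)\ge c$ for a constant $c>0$.
\end{assumption}

For equal record lengths, Assumption~1 of~\cite{yan} consists of these conditions
and two more, namely $h_{\min}\ge cK/p$ and $\lambda_{\min}(\Sigma_m)\ge c$ for
every $m$. None of our upper bounds uses the second of these.

\subsection{Ratio geometry and vertex hunting}

The server will estimate $AB$ and $A\widetilde w$ for some matrix $B$ and vector
$\widetilde w$ that it does not know. The following form of the anchor simplex
shows that this is enough. The floor $\tau$ serves to stabilize the ratios of
rare concepts.

\begin{proposition}[Simplex geometry in arbitrary coordinates]\label{prop:geom}
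Let $B\in\R^{K\times K}$ be nonsingular, let $\widetilde w\in\R^K$ have positive
entries, and let $\tau\ge0$. Define
\[
y_j=\frac{B^\top a_j}{(a_j^\top\widetilde w)\vee\tau},\qquad
\pi_j=\frac{\diag(\widetilde w)a_j}{(a_j^\top\widetilde w)\vee\tau},\qquad
V=B^\top\diag(\widetilde w)^{-1}.
\]
Then $y_j=V\pi_j$, $\pi_j\ge0$, $\|\pi_j\|_1\le1$ and
$ABV^{-\top}=A\diag(\widetilde w)$. If $j$ is an anchor for topic $k$ and
$a_j^\top\widetilde w\ge\tau$, then $y_j=Ve_k$.
\end{proposition}

Each assertion follows by substitution. We find the columns of $V$ by
\emph{successive projection}. This routine runs for $K$ steps, each time selecting
the point farthest from the span of those already selected.

\subsection{Federated Pivot-SCORE}

For a real matrix $R$, let
\[
\cut R=\max_{\|f\|_\infty\le1}\|Rf\|_1
=\max_{f,g\text{ sign vectors}}g^\top Rf .
\]
Alon and Naor~\cite{alon} give a deterministic polynomial-time algorithm that
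finds sign vectors $f,g$ with $g^\top Rf\ge\rho\cut R$, where $\rho>0$ is an
absolute constant. Starting from $R_0=R$, apply it to $R_{l-1}$ to obtain
$f_l,g_l$, and set
\begin{equation}\label{eq:pivot}
R_l=R_{l-1}-\frac{R_{l-1}f_l\,g_l^\top R_{l-1}}{g_l^\top R_{l-1}f_l},
\qquad l=1,\dots,K .
\end{equation}
If $R_{l-1}=0$, take $f_l=\one$ and $R_l=0$. We define
$\Pivot(R)=[f_1,\dots,f_K]$. The update is Wedderburn's rank
reduction~\cite{wedderburn}, with pivots chosen greedily as in the cut
decomposition of Frieze and Kannan~\cite{frieze}.

Algorithm~\ref{alg:main} uses this routine twice. Each site uses it to choose
what to report, and the server uses it to combine the reports without
cancellation. The algorithm has a size threshold $\kappa\ge1$ and a floor
$\tau\ge0$. If any operation is undefined, it returns the matrix with all entries
$1/p$.

\begin{algorithm}[ht]
\caption{Federated Pivot-SCORE}\label{alg:main}
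\begin{algorithmic}[1]
\Statex \textit{Small sites.}
\State A site with $T_m<\kappa p$ sends its table of pair counts. The server adds
these tables into one merged site, for which it performs lines 2--3 itself.
Below, $m$ ranges over the large sites and the merged site.
\Statex \textit{Local summaries.}
\State Give each pair an independent uniform label $\phi_s\in\{1,2,3\}$, and form
$Q_m^{(r)}=\frac3{T_m}\sum_{s\in I_m:\,\phi_s=r}e_{X_s}e_{X_s'}^\top$ for $r=1,2,3$.
\State Compute $F_m=\Pivot(Q_m^{(1)})$. Send $T_m$, $Y_m^{(2)}=Q_m^{(2)}F_m$,
$Y_m^{(3)}=Q_m^{(3)}F_m$ and $\bar d^{(m)}=Q_m^{(3)}\one$.
\Statex \textit{Server-side aggregation.}
\State Compute $\Pivot([\alpha_1Y_1^{(2)},\alpha_2Y_2^{(2)},\dots])$ and divide its
rows into consecutive $K\times K$ blocks $S_1,S_2,\dots$
\State Set $Z=\sum_m\alpha_mY_m^{(3)}S_m$ and $\bar d=\sum_m\alpha_m\bar d^{(m)}$.
\Statex \textit{Simplex recovery.}
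\State Apply successive projection to $\widehat y_j=Z^\top e_j/(\bar d(j)\vee\tau)$,
$j\le p$. Let the selected points be the columns of $\widehat V$.
\State Set the negative entries of $Z\widehat V^{-\top}$ to zero, and normalize
each column to sum to one. Output the result $\widehat A$.
\end{algorithmic}
\end{algorithm}

We call the pairs with label $r$ \emph{fold} $r$. Let
$\Sigma_m^{(r)}=\frac3{T_m}\sum_{s\in I_m:\,\phi_s=r}w_sw_s^\top$, and define
\begin{equation}\label{eq:B}
B=\sum_m\alpha_m\Sigma_m^{(3)}A^\top F_mS_m,\qquad
\widetilde w=\sum_m\alpha_m\Sigma_m^{(3)}\one,\qquad
E=[Z,\bar d]-A[B,\widetilde w].
\end{equation}
Given the labels and the first two folds, the matrices $F_m$ and $S_m$ are fixed,
and $Q_m^{(3)}$ has mean $A\Sigma_m^{(3)}A^\top$. Since $A^\top\one=\one$, the
error $E$ has conditional mean exactly zero. The first two folds are needed only
to make $B$ well conditioned, and constant accuracy suffices for that.

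\begin{remark}[Communication]\label{rem:comm}
After scaling by $T_m/3$, the summaries of a large site consist of $(2K+1)p$
integers of absolute value at most $T_m$. The table of a small site can be sent
as a sorted list of $2T_m<2\kappa p$ concept indices. For fixed $K$ and $\kappa$,
each site therefore sends $O(\min\{p,T_m\})$ integers, once, and receives nothing
beforehand. Under the conditions of~\cite{yan}, there are no small sites when $p$
is large.
\end{remark}

\section{Theoretical guarantees}

We first control the ratio coordinates and then the topic loadings. After that we
turn to smaller budgets and to the lower bound. Unless stated otherwise,
constants depend only on $K$ and $c$. The loss is
\[
L(\widehat A,A)=\min_{\sigma}\sum_{k=1}^K
\|\widehat A_{\cdot\sigma(k)}-A_{\cdot k}\|_1 ,
\]
where $\sigma$ ranges over permutations of the topics. Call $\tau$
\emph{admissible} if every topic has an anchor $j$ with $m_0(j)\ge2\tau$. The
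choice $\tau=0$ is always admissible. For $\delta\in(0,1)$, put
\[
\ell=\log\frac{2p}{\delta},\qquad \eta=h_{\min}\vee\tau,\qquad
\mathcal R=\sqrt{\frac pT}+\sqrt{\frac{\ell}{\eta T}} .
\]

\begin{theorem}[Ratio coordinate recovery]\label{thm:ratio}
There are positive constants $\kappa_0,c_*,C$ with the following property. Suppose
that Assumption~\ref{ass:reg} holds, $\kappa\ge\kappa_0$, $\tau$ is admissible and
$\mathcal R\le c_*$. Define $V$ and $y_j$ from~\eqref{eq:B} as in
Proposition~\ref{prop:geom}. Then, with probability at least $1-\delta$, we have
$\|V\|+\|V^{-1}\|\le C$, every column of $V$ is one of the $y_j$, and
\[
\max_j\|\widehat y_j-y_j\|_2\le C\mathcal R .
\]
\end{theorem}

\begin{theorem}[Topic loading recovery at the pooled rate]\label{thm:A}
Under the conditions of Theorem~\ref{thm:ratio}, with probability at least
$1-\delta$ and after a permutation of the columns of $\widehat A$,
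\[
\max_j\frac{\|\widehat a_j-a_j\|_1}{h_j\vee\tau}+L(\widehat A,A)\le C\mathcal R,
\]
where $\widehat a_j^\top$ is row $j$ of $\widehat A$. The bound on $L$ holds also
when $\mathcal R>c_*$.
\end{theorem}

The radius $\mathcal R$ does not depend on how the patients are divided among
sites. In the balanced design with $h_{\min}\ge cK/p$, take $\tau=0$. Once $NnM$
exceeds a constant multiple of $p\ell$, the theorem gives
\begin{equation}\label{eq:new}
\max_j\frac{\|\widehat a_j-a_j\|_1}{h_j}+L(\widehat A,A)
\le C\sqrt{\frac{p\log(2p/\delta)}{NnM}} .
\end{equation}
The left side is the quantity that~\cite{yan} bounds by~\eqref{eq:old}. Only the
first term of that bound remains, without the factor $\beta_n$ and without $M$
inside the logarithm. If $\tau=(\log p)/p$ is admissible, then for fixed $\delta$
this choice gives $\mathcal R=O(\sqrt{p/T})$, however rare the other concepts are.

The next result covers budgets too small for the messages of
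Algorithm~\ref{alg:main}. Large sites are divided into groups, and each group
reports on one block of concepts. Different groups estimate their blocks in
different unknown coordinates. A short random sketch, computed by every site
from a seed fixed in advance, allows the server to align them.

\begin{theorem}[Topic loading recovery under a bit budget]\label{thm:budget}
Consider the balanced design under Assumption~\ref{ass:reg} and
$h_{\min}\ge cK/p$, and let $\Lambda=\log(pNn)$. There are constants $C,C'$ such
that, if $b\ge C'\Lambda\log(2/\delta)$ and $Mb\ge C'p\ell\Lambda$, the following
holds. There is a polynomial-time protocol with shared randomness, in which each
site sends one message of at most $b$ bits, such that with probability at least
$1-\delta$,
\[
L(\widehat A,A)\le C\sqrt{\frac{p\ell}{NnM}
\max\Bigl\{1,\frac{\Lambda\min(p,Nn)}{b}\Bigr\}} .
\]
When the right side is below a small constant, it also bounds
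$\max_j\|\widehat a_j-a_j\|_1/h_j$, after a permutation of the columns.
\end{theorem}

For the converse we allow arbitrary interaction. A \emph{$b$-bit protocol} is a
binary tree of depth at most $Mb$. Each internal node names a site, which chooses
the next bit as a function of its own data, and each leaf specifies an estimate.
The whole tree may depend on randomness independent of the data. This includes
every scheme in which each site sends at most $b$ bits, with any number of rounds
and free broadcasts by the server.

\begin{theorem}[Minimax lower bound under a bit budget]\label{thm:lower}
Consider the balanced design with $n\ge K$ and $p\ge2K+2$, and let $b\ge1$. There
is an absolute constant $c'>0$ such that, for every $b$-bit protocol, some
parameter satisfies
\[
\Pbb\left\{L(\widehat A,A)\ge c'\min\Biggl[1,\sqrt{\frac{p}{NnM}
\max\Bigl\{1,\frac{\min(p,Nn/\log p)}{b}\Bigr\}}\,\Biggr]\right\}\ge c' .
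\]
If $Mb\le p/64$, some parameter satisfies $\Pbb\{L(\widehat A,A)\ge1/16\}\ge1/2$.
In both cases the parameter obeys Assumption~\ref{ass:reg}, $h_{\min}\ge cK/p$ and
$\min_m\lambda_{\min}(\Sigma_m)\ge c$ with $c=1/(2K)$, and every
$\tau\le1/(16K)$ is admissible.
\end{theorem}

Thus, under the budget conditions of Theorem~\ref{thm:budget} and for
$c\le1/(2K)$, the minimax error is
\[
\min\Biggl[1,\sqrt{\frac p{NnM}\max\Bigl\{1,\frac{\min(p,Nn)}b\Bigr\}}\,\Biggr]
\]
up to logarithmic factors. The condition on $Mb$ is itself necessary up to such
factors. For large $b$, Theorem~\ref{thm:lower} covers all pooled estimators. It
follows that, for large $p$, Theorem~\ref{thm:A} is minimax up to constants on the
class where $(\log p)/p$ is admissible.

\section{Discussion and limitations}

For a fixed number of well-separated topics, dividing the records among
institutions does not change the rate at which the topics can be learned. One
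message per site is enough, and a specialized hospital that sees only one topic
contributes on the same terms as any other.

Several limitations remain. First, the guarantees concern a new estimator, and we
do not claim that projector averaging satisfies~\eqref{eq:new}. Second, the
routine $\Pivot$ solves semidefinite programs and is more expensive than a
truncated singular value decomposition. Our constants, including $\kappa_0$, may
grow exponentially in $K$, and we have not evaluated the method numerically.
Third, we do not treat $\lambda_{\min}(\Sigma_A)\to0$, which~\cite{keshort} allows
for pooled data. Fourth, Theorems~\ref{thm:budget} and~\ref{thm:lower} differ by
logarithmic factors and concern the balanced design.

Finally, the messages carry no formal privacy guarantee. The pair table of a
small site has no patient identifiers, but it can reveal much about a site with
very few records. Such a site may abstain, in which case Theorem~\ref{thm:A}
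applies with $T$ and $\Sigma$ computed from the remaining sites.

\appendix
\section{Proofs and technical details}

\subsection{Notation and quoted results}

We write $\|X\|$ for the operator norm and $|X|_1$ for the sum of the absolute
entries, so that $\cut X\le|X|_1$. Replacing $\delta$ by $\delta/(Cp)$ multiplies
$\ell$ by at most a constant. We therefore take union bounds over $O(p)$ events
without further comment.

Since $|a_j^\top z|\le h_j\|z\|_2$, Assumption~\ref{ass:reg} gives
$c\|z\|_2^2\le\sum_j(a_j^\top z)^2/h_j\le\|z\|_2\|Az\|_1$. Also
$\bar w_k\ge\Sigma_{kk}$, because $\Sigma$ has nonnegative entries. We record
these facts together with a bound on the draw probabilities:
\begin{equation}\label{eq:basic}
\|Az\|_1\ge c\|z\|_2\quad(z\in\R^K),\qquad c\le\bar w_k\le1,\qquad
\Pbb(X_s=j)=a_j^\top w_s\le h_j .
\end{equation}

Besides the Alon--Naor algorithm and standard concentration inequalities, we use
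two published results.

\paragraph{Stability of successive projection~\cite[Theorem~3]{gillis}.}
Suppose that $\|V\|,\|V^{-1}\|\le C_0$, that $y_j=V\pi_j$ with $\pi_j\ge0$ and
$\|\pi_j\|_1\le1$, and that each column of $V$ occurs among the $y_j$. There are
$c_1,C_1>0$, depending only on $K$ and $C_0$, such that if
$\max_j\|\widehat y_j-y_j\|_2\le\varepsilon\le c_1$, then successive projection
returns $\widehat V$ with $\|\widehat V-V\|\le C_1\varepsilon$ after a permutation
of its columns.

\paragraph{The van Trees inequality~\cite{gill,barnes}.}
Let an observation on a finite set have positive probabilities that are smooth in
$\theta\in[-\gamma,\gamma]^{p_1}$, and suppose that its Fisher information has
trace at most $\mathcal I$ for all such $\theta$. Give the coordinates of $\theta$
independent priors with density $\gamma^{-1}\cos^2(\pi x/(2\gamma))$. Then every
estimator has Bayes risk
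$\E\|\widehat\theta-\theta\|_2^2\ge p_1^2/(\mathcal I+p_1\pi^2/\gamma^2)$.

\subsection{A deterministic property of pivoting}

The following lemma says that the sign vectors found from a noisy matrix capture
the range of the noiseless one, with bounded coefficients. It needs no lower
bound on any singular value. This is what allows sites of deficient rank.

\begin{lemma}[Range recovery without a gap]\label{lem:pivot}
Suppose that $\operatorname{rank}R^\star\le K$ and $\cut{R-R^\star}\le\epsilon$,
and let $F=\Pivot(R)$. For every vector $f$ there is an $x\in\R^K$ with
\[
\|x\|_2\le C\|f\|_\infty,\qquad
\|R^\star(f-Fx)\|_1\le C\epsilon\|f\|_\infty ,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
For the analysis, run~\eqref{eq:pivot} for $K+1$ steps. Let $k$ be the number of
steps with $R_{l-1}\ne0$. For $l\le k$, put
\[
d_l=g_l^\top R_{l-1}f_l,\qquad u_l=R_{l-1}f_l/d_l,\qquad v_l=R_{l-1}^\top g_l/d_l .
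\]
Since $d_l\ge\rho\cut{R_{l-1}}$, we have $\|u_l\|_1,\|v_l\|_1\le1/\rho$. Moreover,
$g_l^\top u_l=v_l^\top f_l=1$ and
\begin{equation}\label{eq:expand}
R=\sum_{i\le l}d_iu_iv_i^\top+R_l .
\end{equation}
The update gives $R_lf_l=0$ and $g_l^\top R_l=0$, and it preserves all left and
right null vectors. Hence $R_lf_i=0$ and $g_i^\top R_l=0$ for $i\le l$, and so
$v_l^\top f_i=g_i^\top u_l=0$ for $i<l$. The matrices
\[
U_l=(v_i^\top f_j)_{i,j\le l},\qquad P_l=(g_i^\top u_j)_{i,j\le l}
\]
are therefore triangular, with unit diagonal and entries bounded by $1/\rho$.
Their inverses have norm at most $C$.

We claim that $\cut{R_l}\le C\epsilon$ for some $0\le l\le\min\{k,K\}$. If
$k\le K$, then $R_k=0$. Otherwise~\eqref{eq:expand} gives
\[
(g_i^\top Rf_j)_{i,j\le K+1}=P_{K+1}\diag(d_1,\dots,d_{K+1})U_{K+1}.
\]
The left side is within $\epsilon$, entry by entry, of the singular matrix
$(g_i^\top R^\star f_j)_{i,j\le K+1}$. Its least singular value is thus at most
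$(K+1)\epsilon$, which forces $d_i\le C\epsilon$ for some $i\le K+1$. Then
$\cut{R_{i-1}}\le d_i/\rho\le C\epsilon$, proving the claim.

Fix this $l$, and assume by scaling that $\|f\|_\infty\le1$. Let
$x=U_l^{-1}(v_i^\top f)_{i\le l}$, padded with zeros to length $K$. Then
$\|x\|_2\le C$ and $\|f-Fx\|_\infty\le C$. We also have $v_i^\top(f-Fx)=0$ for
$i\le l$ and $R_lFx=0$, so~\eqref{eq:expand} yields $R(f-Fx)=R_lf$. Consequently
\[
\|R^\star(f-Fx)\|_1\le\|R_lf\|_1+\epsilon\|f-Fx\|_\infty\le C\epsilon .\qedhere
\]
\end{proof}

\subsection{The aggregated summary}

To cover both protocols at once, we allow the server to see the second-fold
summaries through a fixed matrix $\Gamma\in\R^{q\times p}$. That is, line~4 of
Algorithm~\ref{alg:main} uses $\Gamma Y_m^{(2)}$ in place of $Y_m^{(2)}$. We
require, for some $\chi\ge1$,
\begin{equation}\label{eq:Gamma}
\|\Gamma Az\|_1\ge\frac c{16}\|z\|_2\quad(z\in\R^K),\qquad
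\sum_{i=1}^q\Bigl(\sum_{j=1}^p\Gamma_{ij}^2h_j\Bigr)^{1/2}\le\sqrt{Kp},\qquad
\max_j\|\Gamma e_j\|_1\le\chi .
\end{equation}
The identity matrix satisfies these conditions with $\chi=1$,
by~\eqref{eq:basic}, the Cauchy--Schwarz inequality and $\sum_jh_j=K$.

\begin{proposition}[Conditioning and noise]\label{prop:agg}
Run lines 2--5 on a collection of sites satisfying Assumption~\ref{ass:reg}, with
$\Gamma$ as in~\eqref{eq:Gamma}. Suppose that
\[
\omega=\sum_m\alpha_m\sqrt{p/T_m}+\chi\sqrt{\ell/T}
\]
is below a sufficiently small constant. Then, with probability at least
$1-\delta$, the quantities in~\eqref{eq:B} satisfy
\begin{gather}
\|B\|+\|B^{-1}\|\le C,\qquad
\bar w/2\le\widetilde w\le2\bar w\ \text{ entrywise},\label{eq:cond}\\
\|e_j^\top E\|_1\le C\Bigl(\sqrt{\frac{h_j\ell}T}+\frac\ell T\Bigr)\quad(j\le p),
\qquad
|\Gamma E|_1\le C\Bigl(\sqrt{\frac pT}+\chi\sqrt{\frac\ell T}\Bigr).\label{eq:noise}
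\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: the labels and the first fold.} Define
\[
\epsilon_m=\cut{Q_m^{(1)}-A\Sigma_mA^\top}
+\sum_{r=2}^3\|\Sigma_m^{(r)}-\Sigma_m\|_F,\qquad
\bar\epsilon=\sum_m\alpha_m\epsilon_m .
\]
For fixed sign vectors $f,g$, the variable $g^\top Q_m^{(1)}f$ is an average of
$T_m$ independent variables in $[-3,3]$, and its mean is
$g^\top A\Sigma_mA^\top f$. Hoeffding's lemma and the maximal inequality over the
$4^p$ choices of $(f,g)$ bound the expectation of the first term of $\epsilon_m$
by $C\sqrt{p/T_m}$. Independence of the labels gives
$\E\|\Sigma_m^{(r)}-\Sigma_m\|_F^2\le2/T_m$. Changing one of the $T$ independent
triples $(X_s,X_s',\phi_s)$ changes $\bar\epsilon$ by at most $12/T$. By the
bounded-differences inequality, $\bar\epsilon\le C\omega$ with probability at
least $1-\delta/4$.

\emph{Step 2: the second fold.} Condition on the labels and the first fold, and
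put
\[
B_m=\Sigma_m^{(2)}A^\top F_m,\qquad
\zeta=\sum_m\alpha_m|\Gamma(Y_m^{(2)}-AB_m)|_1 .
\]
The conditional mean of $Y_m^{(2)}$ is $AB_m$. Entry $(i,k)$ of $\Gamma Y_m^{(2)}$
equals
\[
\frac3{T_m}\sum_{s\in I_m:\,\phi_s=2}\Gamma_{i,X_s}F_m(X_s',k),
\]
so its variance is at most $9T_m^{-1}\sum_j\Gamma_{ij}^2h_j$ by~\eqref{eq:basic}.
By~\eqref{eq:Gamma}, the conditional mean of $\zeta$ is at most
$3K\sum_m\alpha_m\sqrt{Kp/T_m}$. Changing one pair changes $\zeta$ by at most
$6K\chi/T$. Hence $\zeta\le C\omega$ with probability at least $1-\delta/4$.

\emph{Step 3: conditioning of $B$.} Work on the events of Steps 1 and 2, and fix
any unit vector $z\in\R^K$. The vector $f=H^{-1}A\Sigma_A^{-1}z$ satisfies
$A^\top f=z$ and $\|f\|_\infty\le1/c$. Apply Lemma~\ref{lem:pivot} at site $m$,
with $R^\star=A\Sigma_mA^\top$. Together with~\eqref{eq:basic}, it gives a vector
$x_m$ such that
\[
\|x_m\|_2\le C,\qquad \|\Sigma_mz-\Sigma_mA^\top F_mx_m\|_2\le C\epsilon_m .
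\]
The entries of $A^\top F_m$ lie in $[-1,1]$. We may therefore replace
$\Sigma_mA^\top F_m$ by $B_m$ at a further cost of $C\epsilon_m$. Averaging over
sites gives
\begin{equation}\label{eq:first}
\Bigl\|\Sigma z-\sum_m\alpha_mB_mx_m\Bigr\|_2\le C\bar\epsilon .
\end{equation}
Next apply Lemma~\ref{lem:pivot} at the server, with
$R^\star=\Gamma A[\alpha_1B_1,\alpha_2B_2,\dots]$ and $\epsilon=\zeta$, to the
vector obtained by stacking the $x_m$. That vector has supremum norm at most $C$.
Using the first condition in~\eqref{eq:Gamma}, we obtain $x\in\R^K$ with
$\|x\|_2\le C$ and
\begin{equation}\label{eq:second}
\Bigl\|\sum_m\alpha_mB_mx_m-\sum_m\alpha_mB_mS_mx\Bigr\|_2\le C\zeta .
\end{equation}
Since $\|\Sigma_m^{(3)}-\Sigma_m^{(2)}\|\le\epsilon_m$ and $\|S_m\|\le K$, we also
have $\|B-\sum_m\alpha_mB_mS_m\|\le C\bar\epsilon$. Combining this
with~\eqref{eq:first} and~\eqref{eq:second} gives
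$\|\Sigma z-Bx\|_2\le C\omega\le c/2$. Therefore
\[
c/2\le z^\top\Sigma z-c/2\le z^\top Bx\le C\|B^\top z\|_2 .
\]
As $z$ was arbitrary, $\|B^{-1}\|\le C$. The bound $\|B\|\le3K^2$ follows directly
from~\eqref{eq:B}. Finally,
$\|\widetilde w-\bar w\|_2\le\sqrt K\,\bar\epsilon\le c/2$, and~\eqref{eq:basic}
completes the proof of~\eqref{eq:cond}.

\emph{Step 4: the third fold.} Condition on the labels and the first two folds.
Then
\[
[Z,\bar d]=\frac3T\sum_m\ \sum_{s\in I_m:\,\phi_s=3}
e_{X_s}\bigl[e_{X_s'}^\top F_mS_m,\ 1\bigr]
\]
is a sum of at most $T$ independent matrices, and its mean is $A[B,\widetilde w]$.
The entries in square brackets are bounded by $K$. Each entry of row $j$ is thus a
sum of terms bounded by $3K/T$, with total variance at most $9K^2h_j/T$.
Bernstein's inequality and a union bound give the first part
of~\eqref{eq:noise} with probability at least $1-\delta/4$.

Each entry in row $i$ of $\Gamma E$ has mean zero and variance at most
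$9K^2T^{-1}\sum_j\Gamma_{ij}^2h_j$. The conditional mean of $|\Gamma E|_1$ is
therefore at most $C\sqrt{p/T}$. Changing one pair changes $|\Gamma E|_1$ by at
most $C\chi/T$, and the bounded-differences inequality gives the second part with
probability at least $1-\delta/4$.
\end{proof}

\subsection{From ratios to topics}

The next step is deterministic and follows the pattern of the Topic-SCORE
analysis~\cite{kewang}.

\begin{lemma}[Deterministic propagation]\label{lem:prop}
Suppose that $[Z,\bar d]=A[B,\widetilde w]+E$, where $\|B\|,\|B^{-1}\|\le C_0$ and
$1/C_0\le\widetilde w_k\le C_0$ for all $k$. Suppose also that every topic has an
anchor $j$ with $a_j^\top\widetilde w\ge\tau$, and that
\[
\|e_j^\top E\|_1\le\varepsilon(h_j\vee\tau)\quad(j\le p),\qquad
|E|_1\le\varepsilon .
\]
If $\varepsilon$ is sufficiently small, then lines 6--7 of
Algorithm~\ref{alg:main} give, after a permutation of the columns of $\widehat A$,
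\[
\max_j\|\widehat y_j-y_j\|_2
+\max_j\frac{\|\widehat a_j-a_j\|_1}{h_j\vee\tau}+L(\widehat A,A)\le C\varepsilon .
\]
The constants depend only on $K$ and $C_0$.
\end{lemma}

\begin{proof}
Put $D_j=(a_j^\top\widetilde w)\vee\tau$ and $\widehat D_j=\bar d(j)\vee\tau$. Since
$D_j\ge(h_j\vee\tau)/C_0$, both $|\widehat D_j-D_j|$ and
$\|Z^\top e_j-B^\top a_j\|_2$ are at most $C_0\varepsilon D_j$. In particular
$\widehat D_j\ge D_j/2$. We have $\|V\|,\|V^{-1}\|\le C_0^2$, and hence
$\|y_j\|_2\le C_0^2$. The identity
\[
\widehat y_j-y_j
=\frac{Z^\top e_j-B^\top a_j}{\widehat D_j}
+\frac{D_j-\widehat D_j}{\widehat D_j}\,y_j
\]
now gives $\|\widehat y_j-y_j\|_2\le C\varepsilon$. By Proposition~\ref{prop:geom}
and the stability of successive projection, $\|\widehat V-V\|\le C\varepsilon$
after a permutation. It follows that $\|\widehat V^{-1}-V^{-1}\|\le C\varepsilon$.

Let $\Delta_j=\varepsilon h_j+\|e_j^\top E\|_1$. Then
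$\Delta_j\le2\varepsilon(h_j\vee\tau)$ and $\sum_j\Delta_j\le(K+1)\varepsilon$.
The vector
\[
\widehat V^{-1}Z^\top e_j-\diag(\widetilde w)a_j
=\widehat V^{-1}(Z^\top e_j-B^\top a_j)+(\widehat V^{-1}-V^{-1})B^\top a_j
\]
has $\ell_1$ norm at most $C\Delta_j$. Setting negative entries to zero cannot
increase the distance to the nonnegative vector $\diag(\widetilde w)a_j$. Summing
over $j$ shows that column $k$ of the truncated matrix has sum
$\widetilde w_k+O(\varepsilon)$. Dividing by these sums gives
$\|\widehat a_j-a_j\|_1\le C\Delta_j+C\varepsilon h_j\le C\Delta_j$, which proves
the two remaining bounds.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ratio} and~\ref{thm:A}}

\begin{proof}
Merging the small sites changes neither $T$ nor $\Sigma$. Labeling the pairs in
their combined table has the same law as labeling the original pairs, so the
merged site may be analyzed like any other. If it has $T_0$ pairs, it contributes
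$\sqrt{pT_0}/T\le\sqrt{p/T}$ to the sum in $\omega$. The large sites together
contribute at most $\kappa^{-1/2}$.

We have $\eta\le1$, since $h_{\min}\le K/p\le1$ and $\tau\le1/2$. With
$\Gamma=I_p$ and $\chi=1$, it follows that $\omega\le\kappa^{-1/2}+\mathcal R$.
Proposition~\ref{prop:agg} therefore applies when $\kappa_0$ is large and $c_*$ is
small. On its event, $c/2\le\widetilde w_k\le2$ and $\|V\|+\|V^{-1}\|\le C$. By
admissibility, every topic has an anchor with
$a_j^\top\widetilde w\ge m_0(j)/2\ge\tau$, so every column of $V$ is one of the
$y_j$. Because $h_j\vee\tau\ge\eta$, the bounds~\eqref{eq:noise} imply
\[
\|e_j^\top E\|_1
\le C(h_j\vee\tau)\Bigl(\sqrt{\frac\ell{\eta T}}+\frac\ell{\eta T}\Bigr)
\le C\mathcal R\,(h_j\vee\tau),\qquad |E|_1\le C\mathcal R .
\]
Lemma~\ref{lem:prop} with $\varepsilon=C\mathcal R$ proves both theorems when
$\mathcal R\le c_*$. If $\mathcal R>c_*$, then
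$L(\widehat A,A)\le2K\le(2K/c_*)\mathcal R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

We first construct the sketch, using the small-ball method~\cite{mendelson}.

\begin{lemma}[A short sketch]\label{lem:sketch}
Suppose that Assumption~\ref{ass:reg} holds and $h_{\min}\ge cK/p$. Let
$\Omega\in\{-1,1\}^{q\times p}$ have independent uniform entries, where
$q=\lceil C\log(2/\delta)\rceil$ and $C$ is large. With probability at least
$1-\delta/3$, the matrix $\Gamma=(\sqrt p/q)\Omega$ satisfies~\eqref{eq:Gamma}
with $\chi=\sqrt p$.
\end{lemma}

\begin{proof}
The last two conditions in~\eqref{eq:Gamma} hold for every sign matrix $\Omega$.
For the first, let $\psi(x)=\min\{|x|,2\}$, and note that
$\psi(x)\ge x^2/2-x^4/8$. For a unit vector $v$, each entry of $\Omega v$ has
second moment one and fourth moment at most three. Hence
$\E\psi((\Omega v)_i)\ge1/8$.

The column space of $A$ has dimension $K$. Symmetrization and contraction give
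\[
\E\sup_v\Bigl|\frac1q\sum_{i=1}^q\psi((\Omega v)_i)-\E\psi((\Omega v)_1)\Bigr|
\le4\sqrt{K/q},
\]
where $v$ ranges over the unit vectors of that space. Changing one row of $\Omega$
changes the supremum by at most $2/q$. With probability at least $1-\delta/3$ the
supremum is therefore at most $1/16$, and then
$q^{-1}\|\Omega Az\|_1\ge\|Az\|_2/16$ for all $z$. Finally,
$\|Az\|_2^2\ge h_{\min}z^\top\Sigma_Az\ge c^2\|z\|_2^2/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Each site has $t=n\lfloor N/2\rfloor\in[Nn/3,Nn/2]$ pairs. Fix a large constant
$\kappa$, and put $b_0=\lfloor b/(C_1\Lambda)\rfloor$. Every message below consists
of $O(b_0)$ integers of $O(\Lambda)$ bits each, so it fits the budget when $C_1$ is
a large constant. By then taking $C'$ large, we ensure that $b_0\ge q$,
$b_0\ge b/(2C_1\Lambda)$ and
\begin{equation}\label{eq:slots}
Mb_0\ge C_2\,p\ell ,
\end{equation}
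where $C_2$ is as large a constant as we need. It suffices to bound the error by a
constant times
\[
\varepsilon=\sqrt{\frac{p\ell}{tM}\max\Bigl\{1,\frac{\min(p,t)}{b_0}\Bigr\}} .
\]

\emph{Case 1: $b_0\ge\min(p,t)$.} Run Algorithm~\ref{alg:main} with $\tau=0$, and
apply Remark~\ref{rem:comm} and Theorem~\ref{thm:A}.

\emph{Case 2: $b_0<\min(p,t)$ and $t<\kappa p$.} Each site sends $b_0$ of its
pairs, chosen uniformly without replacement. The second-moment matrix of the
selected weights is an average of $M$ independent matrices with entries in
$[0,1]$, and its mean is $\Sigma$. By~\eqref{eq:slots}, $M\ge C_2\ell$. Hoeffding's
inequality shows that this matrix has least eigenvalue at least $c/2$ with
probability at least $1-\delta/2$.

Conditionally on the selection, the server holds $Mb_0$ independent records of
length two. It treats them as a single site and runs Algorithm~\ref{alg:main} with
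$\tau=0$. Theorem~\ref{thm:A} bounds the error by $C\sqrt{p\ell/(Mb_0)}$. This is
at most $C\varepsilon$, because $t\le\kappa\min(p,t)$.

\emph{Case 3: $b_0<p$ and $t\ge\kappa p$.} Here
$\varepsilon^2=p^2\ell/(tMb_0)\le1/C_2$. Partition the concepts into
$J=\lceil p/b_0\rceil\le2p/b_0$ blocks of size at most $b_0$. Each site draws an
independent uniform group number $u\in\{1,\dots,J\}$ and computes the summaries in
lines 2--3. It sends
\[
u,\qquad \Omega Y_m^{(2)},\qquad \Omega Y_m^{(3)},\qquad \Omega\bar d^{(m)},\qquad
\text{and the rows of $Y_m^{(3)}$ in block $u$},
\]
where $\Omega$ is the shared matrix of Lemma~\ref{lem:sketch}. After scaling the
summaries by $t/3$, this message consists of at most $(3K+1)b_0+1$ integers of
absolute value at most $t$.

We first check that every group is regular. Let $G_u$ be the set of sites in group
$u$. By Bernstein's inequality, with probability at least $1-\delta/3$,
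\[
\Bigl\|\frac JM\sum_{m\in G_u}\Sigma_m-\Sigma\Bigr\|+\Bigl|\frac JM|G_u|-1\Bigr|
\le C\Bigl(\sqrt{\frac{J\ell}M}+\frac{J\ell}M\Bigr)\le\frac c4
\qquad(u\le J),
\]
where the last step uses~\eqref{eq:slots}. Each group then satisfies
Assumption~\ref{ass:reg} with $c/2$ in place of $c$. Its number of pairs is at
least $tM/(2J)\ge p\ell/(4\varepsilon^2)$.

Condition on such an assignment and on an $\Omega$ satisfying the conclusion of
Lemma~\ref{lem:sketch}. Within group $u$, the server runs line~4 on the matrices
$\Gamma Y_m^{(2)}$, with weights $1/|G_u|$. Line~5 then defines
$[Z_u,\bar d_u]=A[B^{[u]},\widetilde w^{[u]}]+E_u$. From the messages, the server
can compute $\Gamma Z_u$, $\Gamma\bar d_u$ and the rows of $Z_u$ in block $u$. In
each group $\omega\le\kappa^{-1/2}+2\varepsilon$, so Proposition~\ref{prop:agg}
applies. Using $h_j\ge cK/p$, we obtain, with probability at least $1-\delta/3$
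and for all $u,j,k$,
\begin{equation}\label{eq:groups}
\|B^{[u]}\|+\|(B^{[u]})^{-1}\|\le C,\quad
\frac c4\le\widetilde w_k^{[u]}\le2,\quad
\|e_j^\top E_u\|_1\le C\varepsilon h_j,\quad
|\Gamma E_u|_1\le C\varepsilon .
\end{equation}

The server aligns group $u$ with group~1 by solving the linear program
\[
O_u\in\operatorname*{arg\,min}_{O\in\R^{K\times(K+1)}}
\bigl|\Gamma Z_uO-\Gamma[Z_1,\bar d_1]\bigr|_1 .
\]
Write $\Theta=[B^{[1]},\widetilde w^{[1]}]$. By~\eqref{eq:groups}, the objective
differs from $|\Gamma A(B^{[u]}O-\Theta)|_1$ by at most $C\varepsilon(1+|O|_1)$.
Its value at $O=(B^{[u]})^{-1}\Theta$ is thus at most $C\varepsilon$. Optimality
of $O_u$ and the first condition in~\eqref{eq:Gamma}, applied to each column, give
\[
|B^{[u]}O_u-\Theta|_1\le C\varepsilon(1+|O_u|_1)
\le C\varepsilon\bigl(1+|B^{[u]}O_u-\Theta|_1\bigr).
\]
Since $\varepsilon$ is small, we conclude that $|B^{[u]}O_u-\Theta|_1\le C\varepsilon$
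and $|O_u|_1\le C$.

Finally, the server assembles a $p\times(K+1)$ matrix $[Z,\bar d]$ whose row $j$
is $e_j^\top Z_uO_u$, where $u$ is the block containing $j$. This row satisfies
\[
\|e_j^\top Z_uO_u-a_j^\top\Theta\|_1
\le h_j|B^{[u]}O_u-\Theta|_1+\|e_j^\top E_u\|_1|O_u|_1\le C\varepsilon h_j .
\]
These errors sum to at most $CK\varepsilon$. The server runs lines 6--7 with
$\tau=0$, and Lemma~\ref{lem:prop} gives both the row-wise and the $\ell_1$ bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1: a family of regular parameters.} Let
$p_1=\lfloor(p-K)/2\rfloor\in[p/4,p/2]$. For $\theta\in[-1/2,1/2]^{p_1}$, set
\[
A(2j-1,k)=\frac{1+\theta_j}{4p_1},\qquad A(2j,k)=\frac{1-\theta_j}{4p_1}
\qquad(j\le p_1,\ k\le K).
\]
Either $K$ or $K+1$ concepts remain. Give each topic one anchor with loading
$1/2$, except that topic~1 receives two anchors with loading $1/4$ if there is a
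spare concept. At every site, let each topic $k$ have at least
$\lfloor n/K\rfloor$ patients with weight vector $e_k$.

Then $\Sigma_A\succeq I/2$, $\Sigma_m\succeq I/(2K)$ and $h_{\min}\ge K/(4p)$.
Every anchor has $m_0(j)\ge1/(8K)$. The family therefore has all the properties
listed in the theorem.

Fix $\gamma\le1/2$, and let $\widehat\theta_j$ be the projection of
$4p_1\widehat A(2j-1,1)-1$ onto $[-\gamma,\gamma]$. All columns of $A$ agree on the
first $2p_1$ rows. Hence, for $\theta\in[-\gamma,\gamma]^{p_1}$,
\begin{equation}\label{eq:reduce}
L(\widehat A,A)\ge\frac{\|\widehat\theta-\theta\|_1}{4p_1}.
\end{equation}
We shall use priors that do not depend on the protocol. We may therefore condition
on its randomness and assume that it is deterministic. Let $\Pi$ be the leaf it
reaches, which takes at most $2^{Mb}$ values.

\emph{Step 2: the scores.} We may give each site the full sequence of its $Nn$
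draws. The score $\varphi$ of one draw equals $e_j/(1+\theta_j)$ at concept
$2j-1$, equals $-e_j/(1-\theta_j)$ at concept $2j$, and vanishes at the anchors.
It has mean zero and at most one nonzero coordinate, with $|\varphi_j|\le2$ and
$\E\varphi_j^2\le1/p_1$. Let $\xi_m$ be the sum of the scores at site $m$, and put
$\nu=Nn/p_1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:mgf}
\E\|\xi_m\|_2^2\le Nn,\qquad
\E e^{\langle v,\xi_m\rangle}\le e^{\nu\|v\|_2^2}
\quad\text{whenever }\|v\|_\infty\le1/2 .
\end{equation}

The score of $\Pi$ is $\sum_m\mu_m$, where $\mu_m=\E[\xi_m\mid\Pi]$. The inputs
that reach a given node of the tree form a product set. The sites are therefore
independent conditionally on reaching that node, and the next bit changes the
conditional law of only the site that sends it. Consider the martingales obtained
by conditioning the $\xi_m$ on successive bits. At each step at most one of them
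moves, and increments at different steps are orthogonal. Hence
$\E\langle\mu_m,\mu_{m'}\rangle=0$ for $m\ne m'$, and the Fisher information
$I_\Pi(\theta)$ of $\Pi$ satisfies
\begin{equation}\label{eq:trace}
\tr I_\Pi(\theta)=\sum_m\E\|\mu_m\|_2^2\le NnM .
\end{equation}

\emph{Step 3: the effect of the budget.} Put $\lambda=\nu+4\log p$. Fix a leaf $o$
of positive probability $P(o)$, and define
\[
v_{mj}=\frac{\mu_{mj}(o)}{2\lambda}\,\one\{|\mu_{mj}(o)|\le\lambda\},\qquad
W(o)=\sum_{m,j}\mu_{mj}(o)^2\,\one\{|\mu_{mj}(o)|\le\lambda\}.
\]
Then $|v_{mj}|\le1/2$. Jensen's inequality, independence of the sites
and~\eqref{eq:mgf} give
\[
e^{W(o)/(2\lambda)}
\le\E\bigl[e^{\sum_m\langle v_m,\xi_m\rangle}\bigm|\Pi=o\bigr]
\le\frac{e^{\nu W(o)/(4\lambda^2)}}{P(o)} .
\]
As $\nu\le\lambda$, this yields $W(o)\le4\lambda\log(1/P(o))$. The entropy of $\Pi$
is at most $Mb$, so $\E W(\Pi)\le4\lambda Mb$.

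For the remaining coordinates, Jensen's inequality and~\eqref{eq:mgf} give
$\E e^{|\mu_{mj}|/2}\le2e^{\nu/4}$. Since $x^2\le9e^{x/4}$ for $x\ge0$,
\[
\E\bigl[\mu_{mj}^2\one\{|\mu_{mj}|>\lambda\}\bigr]
\le9e^{-\lambda/4}\,\E e^{|\mu_{mj}|/2}\le\frac{18}p .
\]
Thus $\tr I_\Pi(\theta)\le4\lambda Mb+9M\le6\lambda Mb$. Moreover,
$\lambda\le8Nn/\min(p,Nn/\log p)$. Together with~\eqref{eq:trace}, this shows that
for all $\theta$,
\[
\tr I_\Pi(\theta)\le\mathcal I:=
48\,NnM\min\Bigl\{1,\frac b{\min(p,Nn/\log p)}\Bigr\}.
\]

\emph{Step 4: the first assertion.} Take $\gamma^2=\min\{1/4,p_1/\mathcal I\}$.
The van Trees inequality gives
$\E\|\widehat\theta-\theta\|_2^2\ge p_1\gamma^2/(1+\pi^2)\ge p_1\gamma^2/11$. The
variable $U=\|\widehat\theta-\theta\|_1/(2\gamma p_1)$ lies in $[0,1]$. Because
$|\widehat\theta_j-\theta_j|\le2\gamma$, its mean is at least
$\E\|\widehat\theta-\theta\|_2^2/(4\gamma^2p_1)\ge1/44$. It follows that
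$\Pbb(U\ge1/88)\ge1/88$ under the prior, and hence for some $\theta$.
By~\eqref{eq:reduce}, $L(\widehat A,A)\ge\gamma U/2$, which proves the first
assertion.

\emph{Step 5: the second assertion.} Suppose that $Mb\le p/64$, so that
$1\le Mb\le p_1/16$. Take $\gamma=1/2$, and let $\theta$ be uniform on
$\{-1/2,1/2\}^{p_1}$. For a fixed $x\in[-1/2,1/2]^{p_1}$, the variables
$|x_j-\theta_j|$ are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's
inequality gives $\Pbb(\|x-\theta\|_1\le p_1/4)\le e^{-p_1/8}$. The estimate
$\widehat\theta$ takes at most $2^{Mb}$ values, so
\[
\Pbb\bigl(\|\widehat\theta-\theta\|_1\le p_1/4\bigr)
\le2^{Mb}e^{-p_1/8}\le e^{-p_1/16}\le e^{-1}.
\]
By~\eqref{eq:reduce}, for some $\theta$ we have $L(\widehat A,A)\ge1/16$ with
probability at least $1/2$.
\end{proof}

\end{document}
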